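# CONVEX MINIMIZATION OVER A POLYTOPE IN A DOUBLY LOGARITHMIC NUMBER OF PROXIMAL STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal interior point methods solve constrained convex problems by evaluating the proximity operator of the objective in metrics supplied by a barrier. For general objectives, the known polynomial bounds on the number of evaluations grow like $\log(1/\varepsilon)$, where $\varepsilon$ is the accuracy. We reduce this dependence exponentially when the feasible set is a polytope defined by $p$ inequalities in $\mathbb R^n$. For any closed convex objective satisfying a Slater condition, $O(n\log(p\log(1/\varepsilon)))$ inexact evaluations suffice, and the Slater constants enter only inside the double logarithm. The bound counts proximal evaluations only: the auxiliary work is exponential in $n$. We also prove that, for $1$-Lipschitz objectives on the cube, large $n$ and $\varepsilon\le1/n$, every randomized method needs $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$ evaluations, whatever metrics it uses. This determines the proximal complexity of that class up to a factor $\log\log(1/\varepsilon)$.

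*Index Terms*— Convex optimization, Interior point methods, Proximal algorithms, Variable metric, Oracle complexity.

## 1. INTRODUCTION

A proximal interior point method treats the objective and the constraints differently. The objective may be non-smooth and is accessed through its proximity operator, while the constraints are replaced by a quadratic model of a barrier. The algorithm PIPA of Corbineau, Chouzenoux and Pesquet [1] is built in this way and leaves the metric of the proximal step almost free. Its authors observe that a good metric can make the method much faster, and they leave inexact proximal steps for future work. This raises a basic question: if the metrics are chosen as well as possible, how many proximal steps does a constrained problem need?

The best general answer that we know comes from path-following [2]. Tran-Dinh, Kyrillidis and Cevher [3, 4] obtain $O(\sqrt\nu\log(\nu/\varepsilon))$ steps with a self-concordant barrier of parameter $\nu$. Cutting-plane methods use $O(n\log(1/\varepsilon))$ subgradients, which is optimal for that oracle [5]. A better dependence on $\varepsilon$ is available locally under regularity assumptions [6], for linear programs in terms of a condition number [7], or through combinatorial search with superpolynomial bounds [8]. Barrier path-following itself can take exponentially many steps on badly scaled linear programs [9]. Lower bounds for proximal-type oracles in a fixed norm are proved in [10, 11].

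In this paper we show that, on a polytope, $O(n\log(p\log(1/\varepsilon)))$ proximal steps suffice. No smoothness, growth condition, uniqueness or strict complementarity is needed. To our knowledge, this is the first bound for general convex objectives that is polynomial in the dimensions and sublogarithmic in the accuracy. The method replaces the current iterate by a finite population of interior points. Averaging the slacks and the inverse slacks of the population gives a metric in which a single proximal step either solves the problem or rules out a twentieth of the population. We complement this with a lower bound on the cube. It shows that path-following is optimal for $e^{-\sqrt n}\le\varepsilon\le1/n$, and that the new method is optimal up to $\log\log(1/\varepsilon)$ for smaller $\varepsilon$.

Several ideas are borrowed. Eliminating candidates at a balanced point is the principle behind query-efficient algorithms for contractions [12, 13]. Locating a solution coordinatewise on a multiplicative scale is inspired by Chubanov [14], and our weights are a variant of matrix scaling [15]. The lower bound uses a chain in the style of [5], shielded by norm terms as in [16].

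Section 2 states the problem. Section 3 gives the algorithm, the main results and the proof of the doubly logarithmic bound. Section 4 treats the cube.

## 2. PROBLEM FORMULATION

### 2.1. Notation and definitions

Products, quotients, square roots, absolute values and inequalities of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean and $\|x\|_A^2=\langle x,Ax\rangle$. For a proper lower semicontinuous convex function $f$ and a symmetric positive definite matrix $A$,
$$\operatorname{prox}_f^A(y)=\arg\min_{x\in\mathbb R^n}\Big(f(x)+\tfrac12\|x-y\|_A^2\Big).\tag{1}$$
A *query* is a pair $(A,y)$. Its answer is $\operatorname{prox}_f^A(y)$. An answer *with tolerance $t$* is any point at which the function in (1) exceeds its minimum by at most $t$. The cost of a method is its number of queries.

### 2.2. Problem formulation

Let $M\in\mathbb R^{p\times n}$, $b\in\mathbb R^p$ and $\sigma(x)=b-Mx$. We consider
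$$\mathcal P_0:\quad\text{minimize } f(x)\ \text{ over }\ \mathcal C=\{x:\sigma(x)\ge0\}.$$
Throughout, $\mathcal C$ is bounded, and $f$ is proper, lower semicontinuous, convex, and finite at some point of $\mathcal D=\{x:\sigma(x)>0\}$. We scale the constraints so that $\max_{\mathcal C}\sigma_i=1$ for every $i$.

Here $f$ is the whole objective. If it is the sum of a quadratic $g$ and a non-smooth term, as in the application in [1], then (1) is a proximal step on the non-smooth term in the metric $A+\nabla^2g$.

For $\mu>0$, the function $f-\mu\sum_i\ln\sigma_i$ has a unique minimizer $x_\mu\in\mathcal D$. Write $\sigma^\mu=\sigma(x_\mu)$. Optimality means that $-\mu M^\top(1/\sigma^\mu)\in\partial f(x_\mu)$, that is,
$$f(x)\ge f(x_\mu)+\mu\langle1/\sigma^\mu,\sigma(x)-\sigma^\mu\rangle\qquad(x\in\mathbb R^n).\tag{2}$$

## 3. PROPOSED ALGORITHM

The method maintains a finite set $\mathcal X\subset\mathcal D$ of candidates for $x_\mu$. Two candidates are compared through
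$$D(z,z')=\frac12\sum_{i=1}^p\Big(\frac{\sigma_i(z)}{\sigma_i(z')}+\frac{\sigma_i(z')}{\sigma_i(z)}\Big)-p\ \ge0 .$$
The candidates receive positive weights $(\lambda_z)_{z\in\mathcal X}$ with sum one, chosen to minimize
$$\frac14\ln\Big(\frac1{10}+\sum_{z,z'}\lambda_z\lambda_{z'}D(z,z')\Big)-\frac1{|\mathcal X|}\sum_z\ln\lambda_z .\tag{3}$$
A minimizer exists because (3) tends to $+\infty$ at the boundary of the simplex.

> **Algorithm 1: Proximal interior point algorithm with a population**
>
> Take $\mu>0$ and a finite set $\mathcal X\subset\mathcal D$. Set $\delta=1/(256p)$. Repeat:
>
> 1. Choose weights $\lambda$ minimizing (3).
> 2. Set $\bar x=\sum_z\lambda_zz$, $\ \bar\sigma=\sigma(\bar x)$, $\ \bar s=\sum_z\lambda_z/\sigma(z)$ and $A=\mu M^\top\operatorname{Diag}(\bar s/\bar\sigma)M$.
> 3. Compute $x^+=\operatorname{prox}_f^A(\bar x-\mu A^{-1}M^\top\bar s)$ with tolerance $\mu\delta^2/2$.
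> 4. Set $e=\|x^+-\bar x\|_A^2/\mu+\langle\bar\sigma,\bar s\rangle-p$. If $e\le1/4$, return $x^+$.
> 5. Remove from $\mathcal X$ every $z$ such that $\varphi(z)>2\delta E(z)$.

The test in Step 5 uses $\sigma^+=\sigma(x^+)$, $s^+=\bar s\,(2-\sigma^+/\bar\sigma)$ and
$$\varphi(z)=\langle\sigma^+-\sigma(z),\,1/\sigma(z)-s^+\rangle,$$
$$E(z)=1+\langle|\sigma^+|,\,\bar s+1/\sigma(z)\rangle+\langle\bar s+|s^+|,\,\sigma(z)\rangle .$$

When $\mathcal X$ has one element, Step 3 is a forward-backward step of PIPA with unit stepsize and the Hessian of the barrier term as metric. For an exact step, monotonicity of $\partial f$ gives $\varphi(x_\mu)\le0$. Step 5 applies this test to every candidate, with an allowance $2\delta E$ for rounding and inexactness.

### 3.1. Convergence results

Call $z\in\mathcal D$ *good* if $(1+\delta)^{-1}\le\sigma(z)/\sigma^\mu\le1+\delta$.

**Theorem 3.1.** *If the initial population has $N_0$ elements and one of them is good, then Algorithm 1 stops after at most $1+20\ln N_0$ queries. Its output lies in $\mathcal D$ and satisfies $f(x^+)\le\min_{\mathcal C}f+2p\mu$.*

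A suitable population can be built without any query under the following assumption.

**Assumption 3.1.** *Numbers $\tau\in\,]0,1]$ and $\Delta>0$ are known such that some point $x^\circ$ satisfies $\sigma(x^\circ)\ge\tau$ and $f(x^\circ)\le\min_{\mathcal C}f+\Delta$.*

The point $x^\circ$ need not be known. If $f$ varies by at most $\Delta$ on $\mathcal C$, averaging maximizers of the $\sigma_i$ shows that $\tau=1/p$ is admissible.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $0<\varepsilon\le\Delta$, and set $\mu=\varepsilon/(2p)$.*

*(i) With an initial population depending only on $M,b,\tau,\Delta,\varepsilon$, Algorithm 1 returns $x^+\in\mathcal D$ with $f(x^+)\le\min_{\mathcal C}f+\varepsilon$ after at most*
$$1+20\,n\ln\Big(520\,p^2\ln\frac{4p\Delta}{\tau\varepsilon}\Big)\quad\text{queries.}$$

*(ii) Suppose also that there are $x^*\in\mathcal C$ and $y^*\ge0$ with $-M^\top y^*\in\partial f(x^*)$, $y^*\sigma(x^*)=0$ and $\sigma(x^*)+y^*/\Delta\ge\tau$. Then, with another population depending on the same data, $O(n\ln(p\ln(2p/\tau)))$ queries suffice, independently of $\varepsilon$.*

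To assess these bounds, consider the convex functions $f:\mathbb R^n\to\mathbb R$ that are $1$-Lipschitz on $[0,1]^n$. Let $Q(n,\varepsilon)$ be the least number of exact queries with which a randomized method finds, for every such $f$ and with probability at least $1/2$, a point of the cube whose value is within $\varepsilon$ of the minimum over the cube.

**Theorem 3.3.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $0<\varepsilon\le1/n$,*
$$c\min\Big\{n,\ \sqrt n\ln\frac1\varepsilon\Big\}\le Q(n,\varepsilon)\le C\min\Big\{n\ln\ln\frac1\varepsilon,\ \sqrt n\ln\frac1\varepsilon\Big\}.$$
*The upper bound is attained by deterministic methods with diagonal metrics. The lower bound holds for arbitrary metrics.*

The second term in the upper bound is the known path-following estimate [4].

### 3.2. Proof of Theorem 3.1

Consider one iteration with a nonempty population.

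**Lemma 3.1.** *For every $x\in\mathcal C\cap\operatorname{dom}f$,*
$$f(x^+)-f(x)\le\mu\langle s^+,\sigma^+-\sigma(x)\rangle+\mu\delta\big(1+\langle\bar s,|\sigma^+|+\sigma(x)\rangle\big).\tag{4}$$
*Moreover, Step 5 never removes a good point.*

*Proof.* The quadratic term of the proximal problem has gradient $\mu M^\top s^+$ at $x^+$. Let $R=1+\langle\bar s,|\sigma^+|+\sigma(x)\rangle$. Jensen's inequality gives $1/\bar\sigma\le\bar s$, so $\|x-x^+\|_A^2\le\mu R^2$. Comparing $x^+$ with $x^++t(x-x^+)$ for $t\in\,]0,1]$ and using convexity, we get
$$f(x^+)-f(x)\le\mu\langle s^+,\sigma^+-\sigma(x)\rangle+\frac{t\mu R^2}2+\frac{\mu\delta^2}{2t}.$$
The choice $t=\delta/R$ proves (4).

Combining (4) at $x_\mu$ with (2) at $x^+$ gives $\varphi(x_\mu)\le\delta(1+\langle\bar s,|\sigma^+|+\sigma^\mu\rangle)$. Now
$$\varphi(z)=\langle\sigma^+,1/\sigma(z)\rangle+\langle s^+,\sigma(z)\rangle-\langle\sigma^+,s^+\rangle-p.\tag{5}$$
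Hence a good $z$ satisfies
$$\varphi(z)\le\varphi(x_\mu)+\delta\langle|\sigma^+|,1/\sigma(z)\rangle+\delta\langle|s^+|,\sigma(z)\rangle\le2\delta E(z).\qquad\square$$

We next rescale the slacks. Set
$$d=\sqrt{\bar\sigma/\bar s},\qquad\rho=\sqrt{\bar\sigma\bar s}\ge1,\qquad r=(\sigma^+-\bar\sigma)/d,$$
so that $\sigma^+=d(\rho+r)$ and $s^+=(\rho-r)/d$. Define $u_z,v_z\in\mathbb R^p$ by $\sigma(z)/d=u_z+v_z$ and $d/\sigma(z)=u_z-v_z$. Then
$$u_z\ge1,\quad\sum_z\lambda_zu_z=\rho,\quad\sum_z\lambda_zv_z=0,\quad D(z,z')=\langle u_z,u_{z'}\rangle-\langle v_z,v_{z'}\rangle-p.$$
Put
$$h_z=\sum_{z'}\lambda_{z'}D(z,z')=\langle\rho,u_z\rangle-p,\qquad H=\sum_z\lambda_zh_z=\|\rho\|^2-p.$$
These numbers are nonnegative. From Step 4 and (5),
$$e=\|r\|^2+H,\qquad\varphi(z)=\|r\|^2-H+2h_z-2\langle r,v_z\rangle.\tag{6}$$

**Lemma 3.2.** *If $e>1/4$, then Step 5 removes more than $|\mathcal X|/20$ points.*

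*Proof.* Let $N=|\mathcal X|$. The Lagrange condition for (3) reads
$$\frac1N=\lambda_z\Big(\vartheta+\frac{h_z}{2(H+1/10)}\Big)\qquad(z\in\mathcal X).$$
Summing over $z$ shows that $\vartheta\ge1/2$. Therefore
$$\lambda_z\le2/N,\qquad\lambda_zh_z\le2(H+1/10)/N.\tag{7}$$

Let $B$ be the set of removed points and $S=\mathcal X\setminus B$. Suppose that $|B|\le N/20$. By (7),
$$\sum_{z\in B}\lambda_z\le\frac1{10},\qquad H_B:=\sum_{z\in B}\lambda_zh_z\le\frac{H+1/10}{10}.$$
Set $m=\sum_{z\in S}\lambda_zv_z=-\sum_{z\in B}\lambda_zv_z$. Since $D\ge0$ and $\langle u_z,u_{z'}\rangle\ge p$,
$$H_B\ge\sum_{z\in B}\sum_{z'\in S}\lambda_z\lambda_{z'}D(z,z')\ge\|m\|^2.$$
Thus $2\langle r,m\rangle\le0.4\|r\|^2+2.5H_B$, and (6) yields
$$\begin{aligned}\sum_{z\in S}\lambda_z\varphi(z)&\ge0.9\|r\|^2-H+2(H-H_B)-2\langle r,m\rangle\\&\ge0.5\|r\|^2+H-4.5H_B\ \ge\ e/2-0.045\ >\ e/4.\end{aligned}$$
On the other hand,
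$$\begin{aligned}\sum_{z\in\mathcal X}\lambda_zE(z)&=1+2\langle|\rho+r|,\rho\rangle+\|\rho\|^2+\langle|\rho-r|,\rho\rangle\\&\le1+5.5(p+H)+1.5\|r\|^2\ \le\ 32pe,\end{aligned}$$
where we used $e>1/4$. Since $\varphi\le2\delta E$ on $S$, we obtain $\sum_{z\in S}\lambda_z\varphi(z)\le64\delta pe=e/4$, a contradiction. $\square$

A good point always remains. After $k$ iterations that do not stop, we therefore have $1\le(19/20)^kN_0$, so $k\le20\ln N_0$.

At the last iteration, $\|r\|\le1/2$ and $H\le1/4$. It follows that $\bar\sigma/2\le\sigma^+\le3\bar\sigma/2$ and $s^+\ge\bar s/2\ge\delta\bar s$. In particular $x^+\in\mathcal D$, and the terms containing $\sigma(x)$ in (4) have a nonpositive sum. For every $x\in\mathcal C\cap\operatorname{dom}f$,
$$f(x^+)-f(x)\le\mu\big((1+3\delta/2)(p+1/4)+\delta\big)\le2p\mu.\qquad\blacksquare$$

### 3.3. Proof of Theorem 3.2

Suppose that every $\sigma_i^\mu$ lies in a known union $I$ of $K$ disjoint intervals of positive numbers, each containing its left endpoint and having endpoint ratio at most $1+\delta$. Classify the points $x$ with $\sigma(x)\in I^p$ by the interval containing each slack, and choose one point from each nonempty class. The representative of the class of $x_\mu$ is good.

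A class is determined by membership in $pK$ closed half-spaces. The number of membership patterns of $m$ closed half-spaces in $\mathbb R^n$ is at most $\sum_{j\le n}\binom mj\le(m+1)^n$, by the cell count for hyperplane arrangements [17]. Hence
$$N_0\le(pK+1)^n.\tag{8}$$

(i) Applying (2) at $x^\circ$ gives $\tau/\sigma_i^\mu\le p+\Delta/\mu\le2\Delta/\mu$. We may thus take $I=[\ell,1]$ with $\ell=\tau\varepsilon/(4p\Delta)$. Since $\ln(1+\delta)\ge\delta/2$, we can choose $K\le1+512p\ln(1/\ell)$. Then $pK+1\le520p^2\ln(1/\ell)$, and Theorem 3.1 applies.

(ii) Monotonicity of $\partial f$ between $x^*$ and $x_\mu$ gives
$$\langle y^*,\sigma^\mu\rangle+\mu\langle\sigma(x^*),1/\sigma^\mu\rangle\le p\mu.$$
For each $i$, either $\sigma_i(x^*)\ge\tau$ or $y_i^*\ge\tau\Delta$. We may therefore take
$$I=\Big[\frac{\tau\mu}{2\Delta},\frac{p\mu}{\tau\Delta}\Big]\cup\Big[\frac\tau p,1\Big].$$
Now $K=O(p\ln(2p/\tau))$, and (8) and Theorem 3.1 give the claim. $\blacksquare$

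## 4. COMPLEXITY ON THE CUBE

We first prove the upper bound in Theorem 3.3. On the cube, $p=2n$ and the metrics of Algorithm 1 are diagonal. If $\ln(1/\varepsilon)\ge\sqrt n$, Theorem 3.2 with $\tau=1/2$ and $\Delta=\sqrt n$ gives $O(n\ln\ln(1/\varepsilon))$ queries. Otherwise the second term of the minimum is the smaller one.

For that term we recall the short-step argument. Suppose that $z\in\mathcal D$, $-\mu M^\top s\in\partial f(z)$ and $\|\sigma(z)s-1\|\le1/2$. For a suitable $s$, this holds at the center of the cube with $\mu=1$. Take an exact step with population $\{z\}$. Monotonicity gives $\langle r,1-r-\sigma(z)s\rangle\ge0$, so $\|r\|\le1/2$. Hence $\sigma^+$ and $s^+$ are positive, $\|\sigma^+s^+-1\|=\|r^2\|\le1/4$, and the error at $x^+$ is at most $p\mu$. Dividing $\mu$ and multiplying $s^+$ by $1+1/(5\sqrt p)$ restores the hypothesis at $x^+$. Thus $O(\sqrt n\ln(n/\varepsilon))$ steps suffice.

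The rest of the section proves the lower bound. **The auxiliary notation of Section 3 is no longer used.**

### 4.1. Worst-case model

Fix $\theta=1/100$, $\eta=\theta/10$, and an absolute constant $\Gamma\ge7$ to be chosen large. The letter $C$ denotes absolute constants independent of $\Gamma$, and $n$ is large in terms of $\Gamma$. Set
$$\beta=\frac\Gamma{\sqrt n},\quad\gamma=\eta\beta,\quad\Lambda=\min\{\ln(1/\varepsilon),\sqrt n\},\quad T=\Big\lfloor\frac\Lambda{16\beta}\Big\rfloor\le\frac n{100}.$$
Let $a_j=(1-\beta)^j/2$ for $1\le j\le T$, and $a_{T+1}=0$. Let $\pi_j$ be the largest power of two dividing $j$, and $c_j=(1+1/\pi_j)/4\in[1/4,1/2]$.

We embed $\mathbb R^n$ in $\mathbb R^{n+1}$ by adding a basis vector $e_0$. Draw distinct vectors $u_1,v_1,\dots,u_T,v_T$ uniformly from $\{e_1,\dots,e_n\}$, and call them *hidden*. For $1\le j,l\le T+1$, omitting terms multiplied by $a_{T+1}$, define
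$$g_j=\sum_{i<j}(1+c_i)a_iu_i+a_j(u_j-c_jv_j+\eta e_0),$$
$$q_j=\sum_{i<j}(1+c_i)a_iv_i+a_j(v_j-c_ju_j+\eta e_0),$$
$$\psi_j(w)=\theta a_j\sqrt{\|w\|^2+a_j^2},\qquad N_{jl}=\frac{\eta^2}2a_ja_l-\begin{cases}c_la_l^2,&l\le j,\\c_j^2a_j^2,&l>j.\end{cases}$$
Note that $N_{jl}+N_{lj}=\langle q_j,g_l\rangle$.

For probability vectors $\lambda,\nu$ on $\{1,\dots,T+1\}$, subscripts denote averages, as in $q_\lambda=\sum_j\lambda_jq_j$. For $z,w,\omega\in\mathbb R^{n+1}$, set
$$L=\langle q_\lambda+\omega,z-g_\nu\rangle-\langle\omega,w\rangle+\tfrac12\|w\|^2+\psi_\lambda(w)-\psi_\nu(\omega)+\lambda^\top N\nu,$$
$$F(z)=\inf_{\nu,w}\sup_{\lambda,\omega}L,\qquad f_0(x)=\inf_{\xi\in\mathbb R}\Big(F(x+\xi e_0)+\tfrac12\xi^2\Big).$$
Since $L$ is convex in $(z,\nu,w)$, both $F$ and $f_0$ are convex. We will show that an accurate solution reveals $u_T$, whereas queries uncover the hidden pairs in order and at a bounded average rate.

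**Lemma 4.1.** *The function $f_0$ is finite, is $C\sqrt n$-Lipschitz on the cube, and has minimum $0$ there. If $x\ge0$ and $f_0(x)\le a_T^2/2000$, then $\{e_i:x_i\ge a_T/21\}$ contains $u_T$ and has at most $2T$ elements.*

*Proof.* Fixing $(\lambda,\omega)$ and using $\psi_\lambda\ge0$ gives
$$F(z)\ge\langle q_\lambda+\omega,z\rangle-\tfrac12\|\omega\|^2-\max_l\big(\langle g_l,\omega\rangle+\psi_l(\omega)+(N\lambda)_l\big).\tag{9}$$
Concentrate $\lambda$ at $T+1$ and take $\omega=te_i$, where $t\ge0$, $i\ge1$ and $e_i$ is not hidden. The maximum is then at most $\sup_{a\ge0}(\theta at-a^2/20)\le t^2/2$. Hence
$$f_0(x)\ge\langle q_{T+1},x\rangle+tx_i-t^2.\tag{10}$$

Let $x^*=g_{T+1}$, which lies in the cube, and let $d=\|x-x^*\|$. Since $\|q_j\|\le\sqrt n$, (10) gives $f_0(x)\ge-\sqrt n\,d$. Taking $\xi=0$, $w=x-x^*$ and $\nu$ concentrated at $T+1$ gives $f_0(x)\le(\sqrt n+1)d+d^2/2$. So $f_0$ is finite, $f_0(x^*)=0$, and $|f_0|\le Cn$ when $d\le2\sqrt n$. Convexity yields the Lipschitz bound.

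For $x\ge0$, (10) gives $f_0(x)\ge x_i^2/4$ at every coordinate that is not hidden. This proves the claims on the minimum and on the cardinality. Finally, take $\omega=0$ and concentrate $\lambda$ at $T$. The maximum in (9) is at most $-a_T^2/20$, so
$$f_0(x)\ge a_T^2/21-a_T\langle u_T,x\rangle/2.$$
This forces $\langle u_T,x\rangle\ge a_T/21$. $\square$

### 4.2. Analysis of one query

Fix a query $(A,y)$ and let $\hat A=\operatorname{Diag}(1,A)$. Minimizing $L+\frac12\|z-y\|_{\hat A}^2$ over $z$ replaces the first term of $L$ by
$$\langle q_\lambda+\omega,y-g_\nu\rangle-\tfrac12\|q_\lambda+\omega\|_{\hat A^{-1}}^2.$$
An *equilibrium of level $t$* is a saddle point $(\nu,w;\lambda,\omega)$ of the resulting function, with $\lambda$ and $\nu$ restricted to $\{1,\dots,t\}$. One exists by the minimax theorem [18, Ch. VI], since the function is continuous and convex-concave, tends to $+\infty$ as $\|w\|\to\infty$, and tends to $-\infty$ as $\|\omega\|\to\infty$. Equilibria of level $t$ involve only the first $t$ hidden pairs.

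With $\chi=w+\nabla\psi_\nu(\omega)$, $z=g_\nu+\chi$ and $s=q_\lambda+\omega$, the saddle point conditions are
$$\omega=w+\nabla\psi_\lambda(w),\qquad s+\hat A(z-y)=0,\tag{11}$$
together with the requirement that $\lambda$ and $\nu$ be supported on the maximizers over $j\le t$ of, respectively,
$$G_j=\langle q_j,\chi\rangle+\psi_j(w)+(N\nu)_j,\qquad H_j=\langle g_j,\omega\rangle+\psi_j(\omega)+(N\lambda)_j.$$
At level $T+1$, these conditions make the equilibrium a saddle point of $L$ at $z$, so $s\in\partial F(z)$. The last $n$ coordinates of $z$ are then $\operatorname{prox}_{f_0}^A(y)$.

The formula for $\psi_j$ gives $\chi=k_1w$ and $\omega=k_2w$ with $k_1,k_2\in[1,1+2\theta]$. Coordinate $0$ of (11) reads $\eta(a_\lambda+a_\nu)+(k_1+k_2)w_0=0$. Therefore
$$2a_t\le a_\lambda+a_\nu\le C\|w\|.\tag{12}$$

From now on $t\le T$. Put $X_i=(|\langle u_i,w\rangle|+|\langle v_i,w\rangle|)/(\gamma\|w\|)$ for $t<i\le T$, and $X_i=0$ for $i>T$. The *delay* $D$ of the equilibrium is the least $d\ge1$ such that $X_{t+1}+\dots+X_{t+d}>d$. If there is none, $D=0$.

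**Lemma 4.2.** *An equilibrium of level $t$ that has $D=0$ and satisfies*
$$\langle u_t+v_t,w\rangle\le\gamma\|w\|\tag{13}$$
*is an equilibrium of level $T+1$.*

*Proof.* Let $j>t$. Abel summation gives $\sum_{t<i\le j}a_iX_i\le\sum_{t<i\le j}a_i\le(a_t-a_j)/\beta$. Also $a_t\le(a_t-a_j)/\beta$. The component of $q_j-q_t$ in the plane of $u_t,v_t$ is $c_ta_t(u_t+v_t)$. Hence
$$\langle q_j-q_t,w\rangle\le(2\gamma/\beta+\eta)(a_t-a_j)\|w\|=3\eta(a_t-a_j)\|w\|.$$
Moreover, $\psi_t(w)-\psi_j(w)\ge\theta(a_t-a_j)\|w\|$ and $(N\nu)_j\le(N\nu)_t$. Since $3\eta k_1\le\theta$, we obtain $G_j\le G_t$. The same argument gives $H_j\le H_t$. $\square$

We will compare equilibria with ones that do not depend on $(u_t,v_t)$. For $\varsigma=\pm1$, define a *blind equilibrium* of level $t$ by making two changes in $L$:

- delete the $u_t$ and $v_t$ components of $g_t$ and $q_t$;
- replace the term $-c_ta_t^2$ of $N_{tt}$ by $\varsigma c_ta_t^2$.

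In the saddle point conditions, that term becomes $\varsigma c_ta_t^2$ in $G_t$ and $-\varsigma c_ta_t^2$ in $H_t$. Existence, (11) and (12) hold as before.

**Lemma 4.3.** *For $R\ge1$, the set*
$$J(R)=\{j\le t:\ j+\pi_j\ge t\ \text{ or }\ a_j\le\pi_j^2Ra_t\}$$
*has at most $C\sqrt n\,R$ elements. In any ordinary or blind equilibrium of level $t$, both $\lambda$ and $\nu$ are supported in $J(C\|w\|/a_t)$.*

*Proof.* Indices with $\pi_j=2^k$ are spaced $2^{k+1}$ apart, so at most $2+2^{-k}\beta^{-1}\ln(4^kR)$ of them lie in $J(R)$. Summing over $k\le\log_2n$ proves the first claim.

Suppose that $j'=j+\pi_j<t$. Then $\pi_{j'}\ge2\pi_j$, so $c_j^2-c_{j'}^2\ge1/(16\pi_j)$. Checking the cases $l\le j$, $j<l\le j'$ and $l>j'$ shows that
$$N_{j'l}-N_{jl}\ge c_j^2a_j^2-c_{j'}^2a_{j'}^2-a_ja_l.$$
Using $\|q_{j'}-q_j\|\le C\pi_ja_j$, the bound (12) and $c_{j'}^2>\theta$, we get
$$G_{j'}-G_j\ge(c_j^2-\theta)a_j^2-(c_{j'}^2-\theta)a_{j'}^2-C\pi_ja_j\|w\|\ge\frac{a_j^2}{16\pi_j}-C\pi_ja_j\|w\|.$$
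Thus $\lambda_j>0$ implies $a_j\le C\pi_j^2\|w\|$. The argument for $\nu$ is identical. $\square$

**Lemma 4.4.** *Fix the query and the first $t-1$ hidden pairs. If $\Gamma$ is large enough, then with probability at least $1/4$ over $(u_t,v_t)$, every equilibrium of level $t$ satisfies (13).*

*Proof.* Drop the index $t$ from $u,v,a,c$. Put $\hat g=u-cv$, $\hat q=v-cu$ and $[w]=|\langle u,w\rangle|+|\langle v,w\rangle|$. Before drawing $(u,v)$, fix one blind equilibrium for each sign $\varsigma$.

Given an ordinary equilibrium, let $m=a\nu_t$ and $\ell=a\lambda_t$. Compare it with the blind equilibrium of sign $\varsigma=1$ if $m\le\ell$, and of sign $\varsigma=-1$ otherwise. Blind quantities carry a superscript $\circ$, and $\Delta$ denotes ordinary minus blind. Set $P=g^\circ_\nu-g^\circ_{\nu^\circ}$ and $U=q^\circ_\lambda-q^\circ_{\lambda^\circ}$. Both vectors are orthogonal to $u$ and $v$.

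*Step 1: an energy estimate.* Convexity of the $\psi_j$ gives
$$\langle\Delta\omega,\Delta\chi\rangle\ge\|\Delta w\|^2+\sum_j\Delta\lambda_j\,\Delta\psi_j(w)+\sum_j\Delta\nu_j\,\Delta\psi_j(\omega).$$
The support conditions give $\sum_j(\Delta\lambda_j\Delta G_j+\Delta\nu_j\Delta H_j)\ge0$. Combining these inequalities with $N_{jl}+N_{lj}=\langle q_j,g_l\rangle$, we find
$$\|\Delta w\|^2\le\langle U+\Delta\omega,P+\Delta\chi\rangle+\Delta\ell\big(\langle\hat q,\chi\rangle-cm-\varsigma cm^\circ\big)+\Delta m\big(\langle\hat g,\omega\rangle-c\ell+\varsigma c\ell^\circ\big).$$
By (11), $\langle\Delta s,\Delta z\rangle\le0$, where $\Delta s=U+\Delta\omega+\ell\hat q$ and $\Delta z=P+\Delta\chi+m\hat g$. Since $\langle\hat g,\hat q\rangle=-2c$, it follows that
$$\|\Delta w\|^2\le\ell\langle\hat q,\chi^\circ\rangle-\ell^\circ\langle\hat q,\chi\rangle+m\langle\hat g,\omega^\circ\rangle-m^\circ\langle\hat g,\omega\rangle+c(1+\varsigma)\ell^\circ m+c(1-\varsigma)m^\circ\ell.$$
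Our choice of sign gives
$$\|\Delta w\|^2\le Ca\big([w]+[w^\circ]+\min\{m,\ell\}\big).\tag{14}$$
By (12), the right side is at most $C\|w\|\|w^\circ\|$. Hence $\|w\|$ and $\|w^\circ\|$ agree up to a constant factor. By Lemma 4.3, all four weight vectors are supported in $J=J(C\|w^\circ\|/a)$.

*Step 2: a linear equation.* Subtracting the two versions of (11) gives
$$(k_2I+k_1\hat A)\Delta w+\ell\hat q+m\hat A\hat g\in V:=\operatorname{span}\{w^\circ,\hat Aw^\circ,q_j^\circ,\hat Ag_j^\circ:j\in J\}.$$
For each sign, $V$ is independent of $(u,v)$ and $\dim V\le C\sqrt n\|w^\circ\|/a$. Set
$$B=(I+\hat A)^{-1},\qquad\kappa=1-k_2/k_1,\qquad S=(I-\kappa B)^{-1}=\sum_{k\ge0}\kappa^kB^k.$$
We have $0\prec B\prec I$ and $|\kappa|\le0.02$, so the spectrum of $S$ lies in $[0.98,1.03]$. Multiplying the relation above by $SB$ yields
$$k_1\Delta w=Sh-\ell SB\hat q-mS(I-B)\hat g\quad\text{for some }h\in BV.\tag{15}$$

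*Step 3: a favorable event.* Let $\Pi$ be the orthogonal projector onto $BV$, and put
$$\alpha=\sum_{k\ge0}2^{-k}|\langle u,B^kv\rangle|,\qquad\tau=\sum_{k\ge0}2^{-k}\big(\|\Pi B^ku\|+\|\Pi B^kv\|\big).$$
The pair $(u,v)$ is drawn from at least $n/2$ basis vectors. The squared Frobenius norms of $B^k$ and $\Pi B^k$ are at most $n+1$ and $\dim V$. By Markov's inequality, with probability at least $3/4$, the bounds
$$\alpha\le C/\sqrt n,\qquad[w^\circ]+a\tau^2\le C\|w^\circ\|/\sqrt n\tag{16}$$
hold for both signs. By symmetry, $\langle u,Bu\rangle\le\langle v,Bv\rangle$ with probability at least $1/2$. Both events occur with probability at least $1/4$, and we now assume them.

*Step 4: conclusion.* Let $b=\langle v,Bv\rangle$, $b'=\langle u,(I-B)u\rangle$ and $Z=\ell b+mb'$. Then $\langle u,Bu\rangle\le b$ and $\langle v,(I-B)v\rangle\le b'$. Also $b+b'\ge1$, so $Z\ge\min\{m,\ell\}$. Since $c\le1/2$,
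$$\langle u+v,SB\hat q\rangle\ge b/3-C\alpha,\qquad\langle u+v,S(I-B)\hat g\rangle\ge b'/3-C\alpha.$$
The series for $S$ gives $[Sh]\le\tau\|h\|$. From (15), we deduce
$$k_1\langle u+v,\Delta w\rangle\le-Z/3+Ca\alpha+\tau\|h\|.\tag{17}$$
The Cauchy–Schwarz inequality for positive forms, applied in (15), also gives
$$[\Delta w]\le CZ+\tau\|h\|,\qquad\|h\|^2\le C(\|\Delta w\|^2+aZ).$$
With (14), these imply $\|h\|^2\le Ca(Z+[w^\circ]+\tau\|h\|)$, and hence $\|h\|^2\le Ca(Z+[w^\circ]+a\tau^2)$. Young's inequality then gives $\tau\|h\|\le Z/3+C([w^\circ]+a\tau^2)$. Inserting this in (17) and using (12) and (16), we obtain
$$\langle u+v,w\rangle\le C\big([w^\circ]+a\tau^2+a\alpha\big)\le C\|w\|/\sqrt n.$$
This implies (13) once $\eta\Gamma\ge C$. $\square$

### 4.3. Proof of the lower bound

The next estimate is of Hsu–Robbins–Erdős type [19]. Its proof uses the two-crossing argument of Hoffmann-Jørgensen [20].

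**Lemma 4.5.** *If $\Gamma$ is large enough, an equilibrium of level $t$ chosen as a function of the first $t$ pairs satisfies $\mathbb ED\le C/\Gamma^2$.*

*Proof.* Condition on these pairs. Given all pairs before $i>t$, the probability that $X_i>x$ is at most
$$\phi(x)=\frac4n\,\#\{k:|w_k|>\gamma\|w\|x/2\}.$$
The conditional second moment of $X_i$ is thus at most $\zeta^2:=16/(n\gamma^2)=16/(\eta\Gamma)^2$. Take $\Gamma$ so that $\zeta\le1/4$, and consider the martingale obtained by summing the $X_i$ minus their conditional means.

Let $d=2^k$. If $d/2<D\le d$, this martingale exceeds $3d/8$ within $d$ steps. Either one of these $d$ variables $X_i$ exceeds $d/8$, or the martingale rises by more than $d/8$ twice in succession. By the union bound and Kolmogorov's maximal inequality, applied twice, the probability is at most $d\phi(d/8)+(64\zeta^2/d)^2$. Therefore
$$\mathbb ED\le\sum_{k\ge0}\big(4^k\phi(2^k/8)+2^{12-k}\zeta^4\big)\le C\zeta^2.\qquad\square$$

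Consider a method making $K<T/16$ queries to $f=f_0/(C\sqrt n)$, where $C$ is the constant of Lemma 4.1. Rescaling the metrics turns them into queries to $f_0$. It suffices to show that, for each fixed random seed, the method succeeds with probability less than $1/2$ over the hidden vectors. Extend its rules arbitrarily so that it proposes a query after every history and an output after every history of length $K$.

We reveal the pairs one at a time and maintain a list of provisional queries and answers, initially empty. At stage $t=1,\dots,T$:

1. Take the query that the method makes after the current list. Reveal $(u_t,v_t)$ and select an equilibrium of level $t$ by a fixed rule. Let $D_t$ be its delay.
2. If (13) holds, append the query and the last $n$ coordinates of $z$ to the list.
3. If an entry of the list was created at a stage $r<t$ with $r+D_r=t$, delete the oldest such entry and all later ones.

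The list after stage $t$ depends only on the first $t$ pairs. Since $r+D_r\le T$ always holds, each entry of the final list has delay zero. By Lemma 4.2 its answer is correct, so the final list is an initial segment of the true run.

By Lemma 4.4, each stage appends an entry with conditional probability at least $1/4$. Chebyshev's inequality for martingales shows that at least $T/8$ entries are appended, except with probability $16/T$.

An entry created at stage $r$ triggers at most one deletion, which removes at most $D_r+1\le2D_r$ entries. By Lemma 4.5 and Markov's inequality, at most $T/16$ entries are deleted, except with probability $C/\Gamma^2$.

For $\Gamma$ and then $n$ large, the final list therefore has more than $K$ entries with probability at least $0.9$. In that case its first $K$ entries were already in place after stage $T-1$. The true output then equals the output $\tilde x$ computed from the first $K$ entries of the list at that stage, where we set $\tilde x=0$ if that list is shorter.

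The point $\tilde x$ depends only on the first $T-1$ pairs. Hence the probability that $\{e_i:\tilde x_i\ge a_T/21\}$ has at most $2T$ elements and contains $u_T$ is at most $4T/n\le0.04$. By Lemma 4.1, the true output is a point of the cube with $f_0\le a_T^2/2000$ with probability at most $0.14$.

Finally, $\Lambda\ge\ln n$ and $a_T^2\ge e^{-4\beta T}/4\ge e^{-\Lambda/4}/4$. For large $n$,
$$C\sqrt n\,\varepsilon\le Ce^{-\Lambda/2}\le a_T^2/2000.$$
The method thus succeeds with probability at most $0.14$. Consequently $Q(n,\varepsilon)\ge T/16\ge c\sqrt n\,\Lambda$, which completes the proof of Theorem 3.3. $\blacksquare$

## 5. CONCLUSION

Freedom in the metric allows convex minimization over a polytope, under a Slater condition, in a number of inexact proximal steps that is doubly logarithmic in the accuracy. For $1$-Lipschitz objectives on the cube, large $n$ and $\varepsilon\le1/n$, the optimal number is $\min\{n,\sqrt n\ln(1/\varepsilon)\}$ up to a factor $O(\ln\ln(1/\varepsilon))$.

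Two questions remain open. Our populations are exponentially large in $n$, and we do not know whether suitable metrics can be computed in polynomial time. We also do not know whether a bound polynomial in $n$ and $p$ alone holds for all convex objectives.
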